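# Verifying an Encrypted Dynamic Controller at Every Step for Infinite Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption hides the signals and gains of a dynamic controller, but it does not stop the server running the controller from returning a wrong control input. We show that any linear time-invariant controller whose closed loop is bounded and stable under small perturbations can be run over encrypted data so that a trusted plant checks every input before applying it. The check needs no computational assumption. Whatever the server does, the probability that a wrong input is ever applied during the infinite time horizon is below a prescribed bound. After a one-time setup, the check for a controller of order $n$ costs a factor $O(\log n)$, counted in ciphertexts and ring operations. With several servers, one honest server suffices to keep the performance. We also prove a converse that allows arbitrary interaction. Consider single-input single-output systems over a prime field of size $q\ge n^2$, with error probability $q^{-1/3}$. If the plant stores $n^\theta$ symbols, where $0<\theta<1$ and $1/\theta$ is not an integer, then the optimal worst-case data rate from the server tends to exactly $\lfloor 1/\theta\rfloor$ symbols per step.

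## I. Introduction

Encrypted control was introduced to protect networked control systems whose computing devices may be compromised [1], [2]. For dynamic controllers, the first obstacle was that the state has to be rounded again and again, which additions and multiplications of ciphertexts cannot do. Kim, Shim, and Han [3] removed this obstacle. They feed the re-encrypted control input back to the controller, so that all rounding takes place at the plant. The controller can then run for an infinite time horizon without sending its state.

However, their guarantee assumes that the controller follows its instructions. Homomorphic ciphertexts are easy to modify, and attacks through the encryption are known [4], [5]. Since a wrong input acts on a physical system, it has to be rejected *before* it is applied. The plant must do this without holding the gains or the state, and the probability of failure must not add up over time.

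Several methods have been proposed. The authenticated controller of [6] has a verification cost independent of the order, but it handles unencrypted data and rests on computational assumptions. Succinct arguments for stateful computations [7] also rest on such assumptions. For encrypted controllers, challenge signals are mixed with the true ones in [8] for static laws, and in [9] for stable dynamic controllers. The analysis in [9] treats particular classes of attacks.

In this paper, we construct an encrypted dynamic controller that is verified against every attack. The starting point is a consequence of the approach of [3]: once rounding is done at the plant, the task of the server can be made *exactly linear* over the integers modulo $q$, even when the gains are encrypted. The result (Theorem 2) applies to linear time-invariant controllers under the stability assumption of [3], and has the following properties.

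- Each control input is checked in the step in which it is used. A single error bound covers all time and all servers of unlimited computing power.
- For order $n$, the server sends $O(\log n)$ ciphertexts per control channel and step. The memory and work of the plant, counted in ring elements and operations, also grow as $\log n$.
- Misbehavior gives a server no information beyond what it sees when it is honest, up to the same error bound.
- If several servers are used, all but one may be malicious without any loss of performance.

The second contribution is a data-rate theorem for verification (Theorem 3 and Corollary 1). For scalar systems and a plant that stores $s$ symbols, with $\log^2 n\le s\le\sqrt n$, the optimal rate from the server is $\Theta(\log n/\log s)$ symbols per step. For $s=n^\theta$ with $1/\theta$ not an integer, we determine its exact limit. The lower bound holds for any encryption method, any number of rounds, and any traffic on the return link. It already holds for a pure delay.

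Several ingredients are known. Input-output history forms are used for encrypted control in [10]. Random fingerprints are due to Freivalds [11], and are applied to ciphertexts in [12]. Splitting a filter into parts of geometrically growing length is the classical method of on-line convolution [13], [14]. Checking remotely stored data with a small memory, including sequentially accessed data, goes back to [15], and checking a stream with an untrusted helper is studied in [16]. The attack in our lower bound follows an idea of Naor and Rothblum [17]: a small secret state can noticeably influence only a limited number of exchanges. Logarithmic lower bounds are known for checking a random-access memory [18] and for on-line convolution in the cell-probe model [19], but there the remote party only stores data. To our knowledge, the verified controller and the rate for a server that computes are new.

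Section II gives the preliminaries and the problem. Section III presents the construction and the converse. Section IV gives an example, and Section V concludes.

*Notation:* $\mathbb Z_q$ is the ring of integers modulo $q$, $\lceil\cdot\rfloor$ is componentwise rounding, and $\|\cdot\|$ is the (induced) infinity norm. Logarithms are to base 2. Entropy, mutual information, and relative entropy are written $\mathsf H$, $\mathsf I$, and $\mathsf D$. Their standard properties, including Fano's inequality, are found in [20].

## II. Preliminaries and Problem Formulation

### A. Homomorphic Encryption

We use the scheme based on Learning With Errors that is described in [3, Sec. II-A]. The modulus $q$ is a power of a prime $\mathsf p$. A ciphertext is a vector $\mathbf c\in\mathbb Z_q^{D+1}$, and decryption is the linear map $\mathsf{Dec}(\mathbf c)=[1,\mathsf{sk}]\,\mathbf c$.

Let $\mathsf{Dig}(\mathbf c)\in\mathbb Z_q^{d(D+1)}$ list the digits of $\mathbf c$ in base $\nu$, where $d=\lceil\log_\nu q\rceil$. A multiplier $\vartheta$ is encrypted as a matrix $\mathsf{Enc}'(\vartheta)$ of size $(D+1)\times d(D+1)$. The encryption errors are truncated at $\Delta_{\mathsf{Enc}}$. By [3, Prop. 1], whose proof applies to any modulus, the following hold modulo $q$.

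- **H1:** $\mathsf{Dec}(\mathsf{Enc}(\mu))=\mu+\Delta$, with $|\Delta|\le\Delta_{\mathsf{Enc}}$.
- **H2:** $\mathsf{Dec}(\mathsf{Enc}'(\vartheta)\,\mathsf{Dig}(\mathbf c))=\vartheta\,\mathsf{Dec}(\mathbf c)+\Delta$, with $|\Delta|\le\Delta_{\mathsf{Mult}}:=d(D+1)\nu\Delta_{\mathsf{Enc}}$.

These maps are applied to vectors and matrices entry by entry.

### B. Problem Formulation

Let $y(t)\in\mathbb R^p$ collect the sampled plant output and the reference, and let $u(t)\in\mathbb R^m$ be the plant input. The plant may be nonlinear. We only require that $y(t)$ be determined by $u(0),\dots,u(t-1)$. A controller of order $n\ge1$ is given as

$$
\begin{aligned}
x(t+1)&=Fx(t)+Gy(t)+e_x(t),\qquad x(0)=x_0\in\mathbb R^n,\\
u(t)&=Hx(t)+Jy(t)+e_u(t),
\end{aligned}\tag{1}
$$

where $e_x$ and $e_u$ are perturbations. Let $y'$ and $u'$ be the closed-loop signals when the perturbations vanish. The following is contained in the standing assumptions of [3].

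**Assumption 1.** There is $M$ such that $\|y'(t)\|,\|u'(t)\|\le M$ for all $t$. For each $\epsilon>0$ there is $\eta>0$ such that perturbations bounded by $\eta$ give $\|y(t)-y'(t)\|\le\epsilon$ and $\|u(t)-u'(t)\|\le\epsilon$ for all $t$. □

The parties are as follows.

- The sensor and the actuator form one trusted unit, called the plant. It holds the secret key, has private randomness, and is initialized once by a trusted designer.
- There are $\kappa\ge1$ servers, each holding the encrypted gains. They may deviate arbitrarily, collude, and use unlimited computing power. Tampering with a link counts as a deviation of its server.
- The plant may dismiss a server permanently. If no server is left, it raises an alarm and ends the protocol.

Given $\epsilon,\delta>0$, we ask that an honest server never be dismissed and that, with probability at least $1-\delta$, *every* applied input satisfy $\|u(t)-u'(t)\|\le\epsilon$.

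### C. Fingerprints and Detection Delay

Let $\mathcal R=\mathbb Z_q[X]/(f)$, where $f$ is monic of degree $\tau$ and irreducible modulo $\mathsf p$. Let $E\subset\mathcal R$ consist of the $\mathsf p^\tau$ elements whose coefficients lie in $\{0,\dots,\mathsf p-1\}$. The difference of two distinct elements of $E$ is nonzero modulo $\mathsf p$, hence a unit. If $q$ is prime, then $E=\mathcal R$ is a field.

Draw $\alpha\in E^b$ and $\xi\in E$ uniformly and independently. The *fingerprint* of a polynomial $P(z)$ with coefficients in $\mathbb Z_q^b$ is $\langle P\rangle:=\alpha^\top P(\xi)$.

**Lemma 1.** If $P\ne0$ and $\deg P<N$, then $\Pr[\langle P\rangle=0]\le N/|E|$. □

*Proof:* A nonzero polynomial over $\mathcal R$ has at most as many roots in $E$ as its degree. Indeed, after division by $z-\xi_1$ for one root $\xi_1$, the quotient vanishes at the other roots, because differences are units. Hence $P(\xi)=0$ with probability at most $(N-1)/|E|$. Otherwise some entry of $P(\xi)$ is nonzero, and at most one value of the matching entry of $\alpha$ gives $\alpha^\top P(\xi)=0$. ■

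A convolution is a product of polynomials, so one fingerprint can check a long block of outputs. But the verdict comes at the end of the block, when those outputs have already been applied.

We use the fact that the contribution of *old* inputs is known to the server early, so it can be announced and checked in advance. The plant cannot store such an announcement. It keeps fingerprints of its segments instead, and has each segment announced again, with the newer inputs included, when its time comes closer.

## III. Main Result

### A. Conversion to a Filter over $\mathbb Z_q$

By the observable decomposition, there are a matrix $T$ of full row rank and an observable pair $(F_o,H_o)$ with $TF=F_oT$ and $H=H_oT$. As in [3], we inject the output through a gain $R$. We choose $R$ so that $A:=F_o-RH_o$ satisfies $A^n=0$, and consider

$$
\zeta(t+1)=A\zeta(t)+(TG-RJ)y(t)+Ru(t),\qquad \zeta(0)=Tx_0 .
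$$

Put $\phi(t)=[y(t);u(t-1);\mathbb 1_{t=0}]$, with $u(-1)=0$ and with $\phi(t)=0$ for $t<0$. Since $A^n=0$, there are real matrices $\Theta_j$ such that

$$
H_o\zeta(t)+Jy(t)=\sum_{j=0}^{n}\Theta_j\phi(t-j).\tag{2}
$$

For a step size $\rho\in(0,1]$, let $\bar\Theta_j=\lceil\Theta_j/\rho\rfloor$ and $\bar\phi=\lceil\phi/\rho\rfloor$, and define the quantized controller

$$
\bar u(t)=\sum_{j=0}^n\bar\Theta_j\bar\phi(t-j),\qquad u(t)=\rho^2\bar u(t).\tag{3}
$$

To encrypt it, take a scale factor $\Lambda\in\mathbb N$. The plant sends $\mathbf c(t)=\mathsf{Enc}(\Lambda\bar\phi(t))$. With $v(t):=\mathsf{Dig}(\mathbf c(t))$, $K_j:=\mathsf{Enc}'(\bar\Theta_j)$, and $N:=n+1$, the server is to return

$$
\mathbf u(t)=\sum_{j=0}^{N-1}K_jv(t-j)\pmod q,\qquad v(t)=0\ \text{ for }t<0.\tag{4}
$$

Here $K_j\in\mathbb Z_q^{b\times a}$, with $a=(p+m+1)d(D+1)$ and $b=m(D+1)$. The plant lifts $\mathsf{Dec}(\mathbf u(t))$ to $(-q/2,q/2]$, divides by $\Lambda$, rounds, and multiplies by $\rho^2$.

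**Proposition 1.** Under Assumption 1, for each $\epsilon>0$ there is $\rho$ such that the following holds for all sufficiently large $q$ and a suitable $\Lambda$. If the plant receives (4), then it applies exactly the input (3), and $\|u(t)-u'(t)\|\le\epsilon$ for all $t$. □

*Proof:* Let $e(t)$ be $u(t)$ minus the right-hand side of (2). Then $\zeta(t+1)=F_o\zeta(t)+TGy(t)+Re(t)$. Hence $u$ is the output of (1) with $e_u=e$, $e_x=T^+Re$, and $Tx=\zeta$, where $T^+$ is a right inverse of $T$. Put $\eta'=\eta/\max(1,\|T^+R\|)$ and $M'=\max(1,M+\epsilon)$.

As long as $\|\phi\|\le M'$, the controller (3) gives $\|e(t)\|\le c\rho$, with $c$ depending only on $M'$ and the $\Theta_j$. Choose $\rho$ with $c\rho\le\eta'$.

Suppose that $\|e\|\le\eta'$ before time $t$. Apply Assumption 1 with the later perturbations set to zero. By causality, $\|\phi\|\le M'$ up to time $t$, so $\|e(t)\|\le\eta'$. By induction, (3) has the claimed performance, and $\|\bar u(t)\|\le\bar U:=(M'/\rho+1)\sum_j\|\bar\Theta_j\|$.

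By H1 and H2, $\mathsf{Dec}(\mathbf u(t))$ equals $\Lambda\bar u(t)$ plus an error of norm at most

$$
\Delta^*=\Delta_{\mathsf{Enc}}\sum_j\|\bar\Theta_j\|+N(p+m+1)\Delta_{\mathsf{Mult}}.
$$

Since $\Delta^*=O(\log q)$, the choice $\Lambda=\lfloor\sqrt q\rfloor$ gives $\Lambda>2\Delta^*$ and $q>2\Lambda(\bar U+1)$ for large $q$. By induction on $t$, the decoding is then exact. ■

Digits are taken only of ciphertexts that the plant made itself. Thus (4) is a linear filter whose input is known to the plant, and it can be checked without the secret key.

### B. Verification of a Filter

In this subsection (4) is any filter over $\mathbb Z_q$, with $K_j=0$ for $j\ge N$. Fix integers $B\ge2$ and $k\ge1$ with $k\mid B$. Let $L\ge0$ be the least integer with $2B^{L+1}\ge N$, and put $\ell_i=B^i$. Define

$$
\mathbf u_i(t)=\sum_{j\ge2\ell_i}K_jv(t-j),\qquad i=1,\dots,L+1.
$$

Then $\mathbf u_{L+1}=0$, and

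$$
\mathbf u(t)=\mathbf u_1(t)+\sum_{j<2B}K_jv(t-j).\tag{5}
$$

At level $i\in\{1,\dots,L\}$, block $r$ consists of the steps $r\ell_i,\dots,(r+1)\ell_i-1$. Write

$$
U_{i,r}(z)=\sum_{j=0}^{\ell_i-1}\mathbf u_i(r\ell_i+j)z^j,\qquad
U^+_{i,r}(z)=\sum_{j=0}^{\ell_i-1}\mathbf u_{i+1}(r\ell_i+j)z^j .
$$

For $i<L$, the polynomial $U^+_{i,r}$ is one of the $B$ equal segments of $U_{i+1,\lfloor r/B\rfloor}$. For $i=L$ it is zero.

Next, cut the taps and the inputs into cells of length $c_i=\ell_i/k$:

$$
K_{i,h}(z)=\sum_{j=0}^{c_i-1}K_{hc_i+j}z^j,\qquad V_{i,h}(z)=\sum_{j=0}^{c_i-1}v(hc_i+j)z^j .
$$

Define

$$
Q_{i,r}(z)=\sum_{l=0}^{k-1}z^{lc_i}\sum_{h=2k}^{2kB-1}K_{i,h}(z)\,V_{i,rk+l-h}(z).\tag{6}
$$

Its degree is less than $\ell_i+c_i$. Let the *carry* $\Gamma_{i,r}$ be its quotient on division by $z^{\ell_i}$, so that $\deg\Gamma_{i,r}<c_i$.

**Lemma 2.** We have $U_{i,0}=\Gamma_{i,0}=0$, and for $r\ge1$,

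$$
U_{i,r}+z^{\ell_i}\Gamma_{i,r}=U^+_{i,r}+\Gamma_{i,r-1}+Q_{i,r}.\tag{7}
$$

Moreover, $U_{i,r}$, $Q_{i,r}$, and $\Gamma_{i,r}$ depend only on inputs before block $r-1$. □

*Proof:* The cells $2k\le h<2kB$ contain exactly the taps $2\ell_i\le j<2\ell_{i+1}$. Therefore

$$
\sum_{r\ge0}z^{r\ell_i}Q_{i,r}(z)=\sum_{t\ge0}\big(\mathbf u_i(t)-\mathbf u_{i+1}(t)\big)z^t .
$$

Only $Q_{i,r}$ and $Q_{i,r-1}$ contribute to block $r$. This gives $U_{i,r}-U^+_{i,r}=(Q_{i,r}-z^{\ell_i}\Gamma_{i,r})+\Gamma_{i,r-1}$, which is (7).

The input cells in (6) have index at most $(r-1)k-1$, and $\mathbf u_i(t)$ involves only inputs up to time $t-2\ell_i$. This proves the remaining claims. ■

The protocol is as follows. A hat marks a value claimed by a server.

- **Setup.** The pair $(\alpha,\xi)$ is drawn once and kept secret. In one pass over the taps, the plant obtains the row vectors $\alpha^\top K_j$ for $j<2B$, and $\alpha^\top K_{i,h}(\xi)$ for $1\le i\le L$ and $2k\le h<2kB$. The claims for block $0$ are set to zero.
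- **Announcements.** During block $r-1$ of level $i$, the server sends the coefficients of $\hat U_{i,r}$, one per step, and those of $\hat\Gamma_{i,r}$, one per $k$ steps. The plant accumulates their fingerprints and those of the $B$ segments of $\hat U_{i,r}$. It discards the coefficients.
- **Output test.** In step $t$ the server sends $\hat{\mathbf u}(t)$. Before using it, the plant tests
$$
\alpha^\top\hat{\mathbf u}(t)=\alpha^\top\hat{\mathbf u}_1(t)+\sum_{j<2B}(\alpha^\top K_j)\,v(t-j).\tag{8}
$$
The first term on the right is a stored segment fingerprint of level 1, or zero if $L=0$.
- **Block tests.** At the end of step $r\ell_i-1$, taking the levels in decreasing order, the plant tests
$$
\langle\hat U_{i,r}\rangle+\xi^{\ell_i}\langle\hat\Gamma_{i,r}\rangle=\langle\hat U^+_{i,r}\rangle+\langle\hat\Gamma_{i,r-1}\rangle+\langle Q_{i,r}\rangle .\tag{9}
$$
It computes $\langle Q_{i,r}\rangle$ itself, from (6), the stored rows, and the values $V_{i,h}(\xi)$ that it accumulates from its inputs.

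A server that fails a test or omits a message is dismissed. The plant accepts the output of any server that remains after (8).

We compare this protocol with the *ideal run*. There, each test is replaced by a direct comparison of the claims on its left-hand side with their true values.

**Theorem 1.** Suppose that the inputs $v(t)$ and the messages of the $\kappa$ servers depend on $(\alpha,\xi)$ only through the plant's earlier decisions to accept or dismiss. They may otherwise be generated in any way.

1. An honest server is never dismissed.
2. With probability at least $1-\kappa N/|E|$, the entire infinite run coincides with the ideal run. In that case every accepted output equals (4).
3. An honest server sends $1+(1+1/k)L$ vectors of $\mathbb Z_q^b$ per step on average, and computes at most $2N$ products of a tap with an input per step.
4. The plant stores $O((L+1)B(ka+\kappa)+b)$ elements of $\mathcal R$ and a counter of $O(\log(NB))$ bits. It performs $O((B+k^2+L)a+\kappa(L+1)b)$ ring operations in each step. □

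*Proof:* 1) By Lemma 2, the announcements are known to the server in time. The true values pass (8) and (9) by (5) and (7).

2) Every claim on the right-hand side of a test has itself been tested earlier, or is an initial zero. For $\hat\Gamma_{i,r-1}$ this is clear. The block containing $\hat U^+_{i,r}$ is tested at the end of step $\lfloor r/B\rfloor\ell_{i+1}-1\le r\ell_i-1$, and in case of equality the higher level comes first. The block containing $\hat{\mathbf u}_1(t)$ is tested before step $t$.

Now fix all randomness other than $(\alpha,\xi)$. This determines the ideal run. In that run each server fails at most one comparison. At this comparison, its discrepancy

$$
P=(\hat U_{i,r}-U_{i,r})+z^{\ell_i}(\hat\Gamma_{i,r}-\Gamma_{i,r})\qquad\text{or}\qquad P=\hat{\mathbf u}(t)-\mathbf u(t)
$$

is nonzero. Its degree is less than $N$, because $2\ell_L<N$ when $L\ge1$. These at most $\kappa$ polynomials do not depend on $(\alpha,\xi)$. By Lemma 1, all of their fingerprints are nonzero with probability at least $1-\kappa N/|E|$.

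On this event we argue by induction over the tests. If the two runs agree so far, then the claims on the right-hand side of the next test are true. By (5) or (7), the test passes if and only if the fingerprint of the discrepancy is zero. This holds if and only if the discrepancy is zero, so the runs continue to agree.

3) The message count is immediate. In step $t$, the server obtains $\mathbf u_i(t+\ell_i)$ from the previously computed $\mathbf u_{i+1}(t+\ell_i)$ using only the taps of level $i$. It obtains $\mathbf u(t)$ from (5). Together these use each tap once. A coefficient of $\Gamma_{i,r}$ uses each tap of level $i$ at most once.

4) Each level needs at most $2kB$ stored rows and the last $2kB$ values $V_{i,h}(\xi)$. For each server it also needs two carry fingerprints and the fingerprints of two blocks and their segments. The test (8) needs $2B$ rows and $2B$ inputs. The schedule is periodic, so a finite counter suffices.

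Updating the fingerprints costs $O(a+\kappa b)$ operations per level and step. The value $\langle Q_{i,r}\rangle$ takes at most $2k^2B$ inner products of length $a$. By Lemma 2, these can be spread over the $\ell_i$ steps of block $r-1$. Over all levels this gives $O(k^2+L)$ inner products per step. The test (8) adds $O(Ba+\kappa b)$ operations. ■

**Remark 1.** Theorem 1 covers every linear time-invariant system of order $n$ over $\mathbb Z_q$, whatever its state matrix $F'$. Multiplying the $z$-transform of its output by $\det(I-zF')$ expresses $\mathbf u(t)$ as a filter with $n+1$ taps and input $[v(t);\mathbf u(t-1);\mathbb 1_{t=0}]$. The theorem allows inputs that depend on accepted outputs. It therefore also verifies integer controllers with unencrypted gains acting on these ciphertexts, with or without re-encryption. □

### C. Verified Controller over Encrypted Data

We now apply the protocol to the filter of Section III-A.

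**Theorem 2.** Let Assumption 1 hold, and let $\epsilon>0$, $0<\delta<1$, and $\kappa\ge1$. Choose $\rho$, $q$, and $\Lambda$ by Proposition 1, and choose $\tau$ with $\mathsf p^\tau\ge\kappa(n+1)/\delta$. Run the protocol with $B=2$ and $k=1$. Then the following hold for every behavior of the servers.

1. With probability at least $1-\delta$, every input that is ever applied equals that of (3) and satisfies $\|u(t)-u'(t)\|\le\epsilon$.
2. If at least one server is honest, the alarm is never raised.
3. The joint view of the servers, including the times of dismissal, is within statistical distance $\delta$ of a view that they can generate themselves from the encrypted gains and the ciphertexts $\mathbf c(t)$ of an honest run.
4. An honest server sends at most $2m\log(n+1)$ ciphertexts per step. For the verification, the plant stores $O((a+\kappa b)\log(n+1))$ elements of $\mathcal R$ and performs that many ring operations per step. □

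*Proof:* The pair $(\alpha,\xi)$ is used only in the tests, so Theorem 1 applies with $N=n+1$. In the ideal run, the plant decrypts exactly (4) until the alarm. Proposition 1 then gives 1). Claim 2) follows from Theorem 1.1.

In the ideal run, the ciphertexts $\mathbf c(t)$ are those of an honest run until the alarm. The servers can compute all true values from the $K_j$ and the $\mathbf c(t)$, and hence all times of dismissal. This gives 3).

Finally, $L\le\log(n+1)-1$, and a vector of $\mathbb Z_q^b$ consists of $m$ ciphertexts. This gives 4). ■

**Remark 2.** Claims 1) and 2) hold even if the encryption is broken. Confidentiality is computational, as in [3]. Since decoding is exact, the plaintexts of an honest run do not depend on the key or on the encryption errors. By 3), security of $(\mathsf{Enc},\mathsf{Enc}')$ against chosen plaintexts therefore carries over to efficient malicious servers, up to $\delta$. The required modulus depends on the controller and on $\epsilon$, again as in [3]. □

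### D. Lower Bound on the Data Rate

The protocol uses the return link only for the ciphertexts $\mathbf c(t)$. One might hope to save communication by also sending challenges, as in interactive proofs. We show that this does not improve the worst-case rate.

Consider the delay $u(t)=v(t-n)$ over an alphabet of size $2^w$, and any protocol of the following kind.

- Between steps, the plant keeps a state of at most $S$ bits, including all its keys.
- In step $t$, the plant reads $v(t)$, draws fresh random bits, and exchanges a bounded number of bits with one server. It then outputs a symbol or the alarm $\bot$.
- Whose turn it is, and when the step ends, is determined by $t$ and the bits exchanged in that step. The server learns about the inputs only through the exchanged bits.

The computations of both parties are unrestricted and may depend on $t$. We count only the bits sent by the server.

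**Theorem 3.** Let the inputs be independent and uniform, and let $0<\gamma<1/5$ and $\lambda\ge1/\gamma$. Suppose that:

- with the honest server, all outputs are correct with probability at least $1-\gamma$;
- with any server, the probability that some output is neither correct nor $\bot$ is at most $2^{-\lambda}$.

Put

$$
h=1+\Big\lfloor\frac{S+1}{\gamma w}\Big\rfloor,\qquad g=2+\Big\lfloor\frac{S}{\gamma\lambda}\Big\rfloor ,
$$

and suppose that $h\le\gamma n$. Then, over any $n$ consecutive steps after the first $n$, the expected number of bits per step sent by the honest server is at least

$$
(1-5\gamma)\Big(1+\Big\lfloor\frac{\log(\gamma n/h)}{\log g}\Big\rfloor\Big)\,w .\tag{10}
$$

□

Fix such an interval of $n$ steps, and let $X$ be the sequence of its correct outputs. These are independent uniform symbols, all drawn before the interval starts.

For a window $W$ of consecutive steps in the interval, let $X_W$ be the part of $X$ in $W$. Let $X_{<W}$ be the part before $W$, and $X_{\le W}$ the two together. Let $\sigma_W$ be the plant's state at the start of $W$, and let $\omega_W$ collect its random bits and new inputs in $W$. Let $\Pi_W$ be the transcript of $W$, and let $\mu_W$ be the bits of $\Pi_W$ sent by the server. All entropies refer to the honest run.

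The next lemma says that, unless the exchange in $W$ reveals something about an earlier state of the plant, that state and the intervening transcript must nearly determine the outputs in $W$.

**Lemma 3.** Let $\sigma$ be the plant's state at a time $t_0$ of the interval that is no later than the start of $W$. Let $Y$ be the transcript from $t_0$ to the start of $W$. Then

$$
\mathsf H(X_W\mid\sigma,Y)\le1+\Big(\gamma+\frac{\mathsf I(\sigma;\Pi_W\mid Y)+1}{\lambda}\Big)|W|\,w .
$$

□

*Proof:* Write $\Pi=\Pi_W$, let $O$ be the plant's outputs in $W$, and let $\mathbb P$ be the law of the honest run. Consider a server that is honest before $W$. In $W$, it draws each of its bits $\beta$ from $\mathbb P(\beta\mid Y,\Pi_{<\beta})$, where $\Pi_{<\beta}$ is the part of $\Pi$ before that bit. If this is undefined, it sends $0$. Let $\mathbb Q$ be the resulting law.

Let $\Xi$ collect $X$ and the server's data at time $t_0$. After $t_0$, the plant acts on $\sigma$, on fresh independent randomness and inputs, and on the bits it receives. The server acts on $\Xi$, on its own randomness, and on the bits it receives. Given $(\sigma,\Xi)$, the probability of $(Y,\Pi,O)$ is therefore a product of a plant factor, which does not involve $\Xi$, and a server factor, which does not involve $\sigma$ or $O$. The plant factor is the same under both laws. Hence, for some function $\pi$,

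$$
\begin{aligned}
\mathbb Q(\Pi,O\mid\sigma,Y,\Xi)&=\pi(\sigma,Y,\Pi,O)\prod_\beta\mathbb P(\beta\mid Y,\Pi_{<\beta}),\\
\mathbb P(\Pi,O\mid\sigma,Y)&=\pi(\sigma,Y,\Pi,O)\prod_\beta\mathbb P(\beta\mid\sigma,Y,\Pi_{<\beta}),
\end{aligned}
$$

where the products run over the server's bits in $W$.

The first line shows that, under $\mathbb Q$, the output $O$ is independent of $X$ given $(\sigma,Y)$. Taking the expected logarithm of the ratio, and using data processing and the chain rule, we obtain

$$
\mathbb E\,\mathsf D\big(\mathbb P(O\mid\sigma,Y)\,\big\|\,\mathbb Q(O\mid\sigma,Y)\big)\le\sum_\beta\mathsf I(\sigma;\beta\mid Y,\Pi_{<\beta})\le\mathsf I(\sigma;\Pi\mid Y).\tag{11}
$$

Now estimate $X_W$ from $(\sigma,Y)$ by drawing a fresh sample $\tilde O$ from $\mathbb P(O\mid\sigma,Y)$. The triple $(X,\sigma,Y)$ has the same law in both runs. So the relative entropy of the law of $(X,\sigma,Y,\tilde O)$ with respect to the $\mathbb Q$-law of $(X,\sigma,Y,O)$ is the left-hand side of (11).

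Consider the event that the output contains no $\bot$ and differs from $X_W$. Under $\mathbb Q$ its probability is at most $2^{-\lambda}$. If its probability for $\tilde O$ is $\varpi$, then data processing gives $\varpi\lambda-1\le\mathsf I(\sigma;\Pi\mid Y)$. Also, $\tilde O$ contains $\bot$ with probability at most $\gamma$. Thus

$$
\Pr[\tilde O\ne X_W]\le\gamma+\frac{\mathsf I(\sigma;\Pi\mid Y)+1}{\lambda},
$$

and Fano's inequality completes the proof. ■

*Proof of Theorem 3:* Define

$$
\Psi(W)=\mathsf H(\mu_W\mid X_{\le W},\sigma_W,\omega_W).
$$

We show that each scale of windows uses up nearly $w$ bits per step of this quantity.

Let a window $\Omega$ consist of $g$ consecutive windows $W_1,\dots,W_g$ of equal length at least $h$. Put $Z=(X_{<\Omega},\sigma_\Omega,\omega_\Omega)$. Since $\omega_\Omega$ is independent of $(X,\sigma_\Omega)$, and $\sigma_\Omega$ has at most $S$ bits,

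$$
\mathsf H(X_\Omega,\mu_\Omega\mid Z)=\mathsf H(X_\Omega\mid Z)+\Psi(\Omega)\ge|\Omega|w-S+\Psi(\Omega).\tag{12}
$$

Expand the same entropy in the order $X_{W_1},\mu_{W_1},X_{W_2},\mu_{W_2},\dots$. The variables $Z,\mu_{W_1},\dots,\mu_{W_{i-1}}$ determine both the state $\sigma_{W_i}$ and the transcript $Y_i$ of $W_1,\dots,W_{i-1}$. Dropping the other conditions gives

$$
\mathsf H(X_\Omega,\mu_\Omega\mid Z)\le\sum_{i=1}^g\mathsf H(X_{W_i}\mid\sigma_\Omega,Y_i)+\sum_{i=1}^g\Psi(W_i).\tag{13}
$$

By the chain rule, $\sum_i\mathsf I(\sigma_\Omega;\Pi_{W_i}\mid Y_i)\le S$. So Lemma 3 bounds the first sum in (13) by

$$
g+\Big(\gamma+\frac1\lambda+\frac{S}{g\lambda}\Big)|\Omega|w\le g+3\gamma|\Omega|w .
$$

Moreover, $S+g\le g(S+1)\le\gamma|\Omega|w$. Combining (12) and (13) yields

$$
\sum_{i=1}^g\Psi(W_i)\ge\Psi(\Omega)+(1-4\gamma)|\Omega|w.\tag{14}
$$

Next, let $W$ have length $h$, and put $Z=(X_{<W},\sigma_W,\omega_W)$. Given $(\sigma_W,\omega_W)$, the possible strings $\mu_W$ form a prefix-free set. Each of them determines the plant's outputs in $W$, which are correct with probability at least $1-\gamma$. By Fano's inequality and $S+1\le\gamma hw$,

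$$
\begin{aligned}
\mathbb E|\mu_W|\ge\mathsf H(\mu_W\mid Z)&=\Psi(W)+\mathsf H(X_W\mid Z)-\mathsf H(X_W\mid\mu_W,Z)\\
&\ge\Psi(W)+(hw-S)-(1+\gamma hw)\\
&\ge\Psi(W)+(1-2\gamma)hw .
\end{aligned}\tag{15}
$$

Let $L_0=\lfloor\log(\gamma n/h)/\log g\rfloor$. Disjoint windows of length $hg^{L_0}\le\gamma n$ cover at least $(1-\gamma)n$ steps of the interval. Subdivide them $L_0$ times into $g$ parts. Apply (15) to the smallest windows and (14) at each of the $L_0$ higher levels. Since $\Psi\ge0$, the expected total number of bits is at least $(L_0+1)(1-4\gamma)(1-\gamma)nw$. This implies (10). ■

**Remark 3.** The bound applies to real-valued control with any encryption. Take a controller that only delays the reference by $n$ steps, and let the reference take $2^w$ values spaced more than $2\epsilon$ apart. An input that is accurate to $\epsilon$ then identifies the delayed symbol. The attack in Lemma 3 need not be efficient, so the bound does not cover schemes that are sound only against computationally bounded servers. □

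### E. Case of Single-Input Single-Output Systems

For scalar systems, the two bounds meet. Let $q\ge n^2$ be prime, and put $w=\log q$. Consider protocols of the kind in Section III-D that keep at most $sw$ bits, are always correct with the honest server, and have error probability at most $q^{-1/3}$ against any server.

Let $C^*(n,s)$ be the infimum of the rates at which every single-input single-output linear time-invariant system of order at most $n$ over $\mathbb Z_q$ has such a protocol. The rate is the long-run expected number of bits per step sent by the honest server, for the worst input, divided by $w$.

**Corollary 1.** As $n\to\infty$, the following hold.

1. If $s=n^\theta$, where $0<\theta<1$ and $1/\theta$ is not an integer, then $C^*(n,s)\to\lfloor1/\theta\rfloor$.
2. If $\log^2n\le s\le\sqrt n$, then $C^*(n,s)=\Theta(\log n/\log s)$. □

*Proof:* For the lower bounds, apply Theorem 3 with $S=sw$, $\lambda=w/3$, and a fixed $\gamma$. Both $h$ and $g$ are $O(s)$. In case 1), the rate is therefore at least $(1-5\gamma)\lfloor1/\theta\rfloor$ for large $n$, and $\gamma$ is arbitrary. In case 2), it is $\Omega(\log n/\log s)$.

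For the upper bounds, use Theorem 1 and Remark 1 with $a=3$, $b=1$, and $\mathcal R=\mathbb Z_q$. The error probability is at most $(n+1)/q\le q^{-1/3}$ for large $n$. Let the plant also store the first $2B$ taps and two blocks of $\hat{\mathbf u}_1$, which takes $O(B)$ further symbols. It can then compute the output from (5), so the server need not send it. The rate becomes $(1+1/k)L\lceil w\rceil/w$, and the memory is $O(kB(L+1))$ symbols.

In case 1), fix $k$ and put $L_1=\lfloor1/\theta\rfloor$. Let $B$ be the least multiple of $k$ with $B^{L_1+1}\ge n+1$. Then $L\le L_1$, and the memory is $O(n^{1/(L_1+1)})=o(n^\theta)$. Since $k$ is arbitrary, the claim follows.

In case 2), take $k=1$ and $B=\lfloor\sqrt s\rfloor$. Then $L=O(\log n/\log s)$, and the memory is $O(\sqrt s\,\log n/\log s)=o(s)$. ■

An unverified server sends one symbol per step. Hence verification asymptotically needs no extra data rate when $1/2<\theta<1$, and at least doubles the rate when $\theta<1/2$. The exact constant is claimed only for this scalar problem. For ciphertext vectors, Theorem 2 gives an upper bound.

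## IV. Illustrative Example

Let $n=7$, which is the order of the controller simulated in [3]. With $B=2$ and $k=1$ we have $N=8$ and $L=1$. The taps $K_0,\dots,K_3$ are handled by (8), and

$$
Q_{1,r}=(K_4+K_5z)\big(v(2r-4)+v(2r-3)z\big)+(K_6+K_7z)\big(v(2r-6)+v(2r-5)z\big).
$$

The carry is $\Gamma_{1,r}=K_5v(2r-3)+K_7v(2r-5)$. The identity (7) reads

$$
\mathbf u_1(2r)+\mathbf u_1(2r+1)z+\Gamma_{1,r}z^2=\Gamma_{1,r-1}+Q_{1,r}.
$$

The server sends the coefficients on the left in steps $2r-2$ and $2r-1$, so they are checked before they are needed. With $B=4$ instead, $L=0$ and no additional message is sent.

The saving grows with the order. For $n=1000$, $m=1$, $B=8$, and $k=1$, we have $L=2$. The server sends 5 ciphertexts per step, whereas the state has 1000 components. The plant keeps 44 row vectors in place of 1001 encrypted gain matrices. If $q>2^{48}$ is prime and $\tau=3$, the probability that a single server ever gets a wrong input applied is below $2^{-134}$. These numbers follow from Theorem 1 and are not measurements of an implementation.

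## V. Conclusion

Under the stability assumption of [3], a linear time-invariant controller can run over encrypted data for an infinite time horizon without trusting the server that runs it. Each input is checked before it is applied, the check needs no computational assumption, and its cost in ciphertexts and ring operations is logarithmic in the order. For scalar systems over a large prime field, the trade-off between the plant's memory and the data rate is optimal in the ranges of Corollary 1, even among protocols that use the return link freely. Nonlinear controllers, and sensors that are separated from the actuators, remain to be treated.
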